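\documentclass[12pt]{amsart}

\usepackage[margin={1.25in, 1in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{problem}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HS}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A_n}
\newcommand{\Votes}{\mathcal V}
\newcommand{\Reals}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\ICMI}{\mathrm{ICMI}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\twr}{\mathrm{twr}}
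\newcommand{\cost}{\mathrm{cost}}

\title[Information complexity of majority votes for VC classes]{On the information complexity of majority votes for VC classes in the realizable case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A majority vote of three hypotheses learns every Vapnik--Chervonenkis (VC) class at the optimal rate. We show that conditional mutual information (CMI) cannot certify this rate for votes of any fixed size, however the voters are chosen. For every odd $k$, there is a one-parameter class of halfspaces on which every learner that outputs a majority of $k$ hypotheses has unbounded CMI or an unbounded number of training errors, while a majority of $k+2$ hypotheses fits the sample with CMI $O(k)$. In particular, bounded CMI can require $\Omega(2^d/d)$ voters at VC dimension $d$, even when the votes are combined by an arbitrary data-dependent rule.
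\end{abstract}

\maketitle

\section{Introduction}

The conditional mutual information (CMI) of \citet{SZ20a} certifies expected risk $O(1/n)$, given $n$ i.i.d.\ examples, for any learner whose CMI and expected number of training errors stay bounded. \citet{SZ20b} conjectured that every VC class has a proper learner of this kind in the realizable case. \citet{HDMR20} refuted this by a statistical argument: some VC classes have no proper learner with risk $O(1/n)$ at all \citep{BHMZ20}. They then conjectured that there is no other obstruction, so that CMI can match the optimal rate whenever that rate is attainable, properly or improperly.

The standard way around the statistical obstruction is to vote \citep{Simon15,Hanneke16}. Three voters already give risk $O(d/n)$ for every class of VC dimension $d$ \citep{AHLZ24,RZ26}. Moreover, \citet{HW26} show that a randomized majority of five base learners has \emph{evaluated} CMI $O(d)$. That quantity sees only the losses on the supersample, and not the classifier itself. It is natural to hope that a careful choice of voters would control the CMI too.

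In this note, we show that it cannot. For even $m$, consider the halfspaces in $\Reals^{m+1}$ whose normal vectors lie on the moment curve, a class of VC dimension $O(\log m)$. We prove that, for odd $k$, a majority of $k$ members can learn this class with bounded CMI and a bounded number of training errors \emph{if and only if $k>m$}. Thus the failure of proper learning is the first level of a strict hierarchy. At every later level, the optimal risk is attainable and yet the CMI diverges. The lower bound also covers weighted votes, arbitrary Boolean combinations of $m/2$ members, and the smaller individual-sample variant of CMI.

The obstruction is memorization. An algorithm that locates a threshold in a sufficiently large ordered set must sometimes reveal a training example \citep{BNSV15,ALMM19,LM20}. Products of threshold classes accumulate such costs, but each factor adds to the VC dimension \citep{NSY18}. We nest arbitrarily many threshold problems in the digits of a single real parameter, in such a way that a small vote must solve every one of them.

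We do not settle the two conjectures of \citet{HDMR20} as they stated them. The final section explains what our results imply for them.

\section{Preliminaries}

Logarithms are natural unless a base is shown. Fix a distribution $\Dist$ on $\XX\times\{0,1\}$. The \emph{supersample} $Z=(Z_{i,t})_{i\in\{0,1\},\,t\in[n]}$ has independent entries with law $\Dist$, and we write $Z_t=(Z_{0,t},Z_{1,t})$. An independent uniform vector $U\in\{0,1\}^n$ selects the training sample $S_n=(Z_{U_t,t})_{t\in[n]}$. A learner $\mathcal A=(\Alg)_{n\ge1}$, which may be randomized, returns a classifier $W=\Alg(S_n)$. Its risk $R_\Dist(W)$ is its probability of error under $\Dist$, and its empirical risk $\hat R_{S_n}(W)$ is its fraction of errors on $S_n$. We call $\Dist$ \emph{realizable} by a class $\HS$ if some member of $\HS$ has risk zero.

The CMI and its individual-sample variant \citep{RBTS20,ZTL22} are
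\[
\CMI_\Dist(\Alg)=I(W;U\mid Z),
\qquad
\ICMI_\Dist(\Alg)=\sum_{t=1}^n I(W;U_t\mid Z_t).
\]
Since $Z,U_1,\dots,U_n$ are independent, the chain rule gives
\begin{equation}\label{eq:chain}
\ICMI_\Dist(\Alg)\le \CMI_\Dist(\Alg)\le\sum_{t=1}^n I(W;U_t\mid Z,U_{-t}),
\end{equation}
where a subscript $-t$ denotes deletion of the $t$th entry. \citet{SZ20a} prove that
\begin{equation}\label{eq:fast}
\EE R_\Dist(W)\le 2\,\EE\hat R_{S_n}(W)+\frac{3\,\CMI_\Dist(\Alg)}{n}.
\end{equation}
Accordingly, for a learner for $\HS$, we define
\[
\cost_n(\mathcal A)=\sup_{\Dist}\Bigl(\CMI_\Dist(\Alg)+n\,\EE\hat R_{S_n}(W)\Bigr),
\]
with the supremum taken over distributions realizable by $\HS$. The right-hand side of \eqref{eq:fast} is $O(1/n)$, uniformly in $\Dist$, exactly when the cost is bounded in $n$.

For odd $k$, let $\Maj_k(\HS)$ be the set of pointwise majorities of $k$ members of $\HS$, with repetitions allowed. A \emph{Boolean combination} of $r$ members is a classifier $x\mapsto g(h_1(x),\dots,h_r(x))$, where $h_1,\dots,h_r\in\HS$ and $g:\{0,1\}^r\to\{0,1\}$. A learner may choose both the members and $g$ after seeing the whole sample.

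Finally, let $\twr(0)=1$ and $\twr(t+1)=2^{\twr(t)}$. Write $\twr^{\circ t}$ for the $t$-fold composition of $\twr$, and let $\log^{**}n=\min\{t:\twr^{\circ t}(1)\ge n\}$. This function tends to infinity, although very slowly.

\section{Conjectures}

\citet{HDMR20} make two conjectures. The first says that a class with a proper learner of risk $O(d/n)$ has a proper learner of cost $O(d)$. The second says that every class of VC dimension $d$ has a possibly improper learner of cost $O(d)$. We study their counterparts for votes, asking only that the cost be bounded in $n$.

\begin{statement}[for a given odd $k$]\label{st:risk}
If a VC class $\HS$ has a learner with outputs in $\Maj_k(\HS)$ and expected risk $O(1/n)$, uniformly over realizable distributions, then it has a learner with outputs in $\Maj_k(\HS)$ and bounded cost.
\end{statement}

\begin{statement}[for a given function $r$]\label{st:vote}
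For every $d$, every class of VC dimension at most $d$ has a learner of bounded cost whose outputs are Boolean combinations of $r(d)$ members of the class.
\end{statement}

For $k=1$, Statement~\ref{st:risk} is the qualitative form of the first conjecture. For $r\equiv1$, Statement~\ref{st:vote} is essentially the claim about proper learners that was refuted through sample complexity. That argument is unavailable for three or more voters. Indeed, for odd $k\ge3$, giving three voters multiplicities $(k-1)/2$, $(k-1)/2$ and $1$ shows that $\Maj_3(\HS)\subseteq\Maj_k(\HS)$. The hypothesis of Statement~\ref{st:risk} is therefore supplied by the following result.

\begin{theorem}[\citealt{AHLZ24}]\label{thm:three}
For a class of VC dimension $d\ge1$, split the sample into three equal parts and run an empirical risk minimizer on each. The majority of the three hypotheses has expected risk $O(d/n)$, uniformly over realizable distributions.
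\end{theorem}

\section{A Limitation of Voting}

In this section, we disprove Statement~\ref{st:risk} for every odd $k\ge3$, and Statement~\ref{st:vote} for every $r(d)=o(2^d/d)$. Identify $x=(x_0,\dots,x_m)\in\Reals^{m+1}$ with the polynomial $p_x(\theta)=x_0+x_1\theta+\dots+x_m\theta^m$, and let
\[
\HS_m=\{h_\theta:\theta\in\Reals\},
\qquad
h_\theta(x)=\ind[p_x(\theta)>0].
\]
The roots of $s$ nonzero polynomials of degree at most $m$ divide $\Reals$ into at most $2sm+1$ points and open intervals, on each of which all the signs are constant. Hence
\begin{equation}\label{eq:vc}
\HS_m\text{ shatters $s$ points only if }2^s\le 2sm+1 .
\end{equation}

Let $\Votes_r$ be the set of classifiers $f$ on $\Reals^{2r+1}$ for which there are $\theta_1,\dots,\theta_r\in\Reals$, called \emph{witnesses}, such that
\begin{equation}\label{eq:witness}
f\text{ is constant on }\{x:h_{\theta_1}(x)=\dots=h_{\theta_r}(x)=1\}.
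\end{equation}
This set contains every Boolean combination of $r$ members of $\HS_{2r}$. It also contains every majority of at most $2r-1$ members, with arbitrary positive weights, because the $r$ heaviest voters carry more than half of the weight.

We need random increasing sequences in which a missing entry is hard to locate. Such sequences are known. The construction below is that of \citet{GST23}, up to parameters, and is related to the recursion of \citet{BNSV15}. We include the proof for completeness. Here $\TV$ is the total variation distance between laws.

\begin{lemma}\label{lem:spread}
For all integers $\ell\ge1$ and $B\ge2$, there are an integer $M$ with $M+2\le\twr(B+2\ell)$ and a random sequence $a_1<\dots<a_\ell$ in $[M]$ such that
\[
\TV(a_{-i},a_{-(i+1)})\le 2\ell/B\qquad\text{for all }1\le i<\ell .
\]
Consequently, if $w$ is a possibly randomized function of $(a_l)_{l\notin\{i,i+1\}}$, then
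\begin{equation}\label{eq:gap}
\Pr(a_i\le w<a_{i+1})\le 2\ell/B .
\end{equation}
\end{lemma}

\begin{proof}
For $\ell=1$, take $M=a_1=1$. For $\ell\ge2$, let $b_1<\dots<b_{\ell-1}$ in $[M']$ be given by induction. Given $b$, draw independently $g_0$ uniform on $[B^{M'+1}]$ and $g_i$ uniform on $[B^{b_i}]$ for $1\le i<\ell$. Put $a_i=g_0+\dots+g_{i-1}$ and $M=B^{M'+2}$, so that $a_\ell\le M$. With $y=\twr(B+2\ell-2)\ge\max\{M'+2,B,5\}$, we have $M+2\le2^{y^2}+2\le2^{2^y}=\twr(B+2\ell)$.

Represent an increasing sequence by its first entry and its successive differences, so that $a$ is represented by $g$. For $1\le i<\ell$, let $Q_i$ be the law of $g$ with $g_i$ deleted. This law is obtained from that of $b_{-i}$ by a kernel that does not depend on $i$. Thus $\TV(Q_i,Q_{i+1})\le2(\ell-1)/B$ for $1\le i<\ell-1$.

Deleting $a_\ell$ deletes $g_{\ell-1}$. Deleting $a_i$, for $i<\ell$, replaces $g_{i-1}$ and $g_i$ by their sum. The range of one of these two variables is at least $B$ times that of the other, so omitting the variable with the smaller range changes the joint law by at most $1/B$. The omitted variable is $g_1$ if $i=1$, and $g_{i-1}$ otherwise. Therefore the representation of $a_{-i}$ is within $1/B$ of $Q_{\max\{i-1,1\}}$ for every $i\in[\ell]$, and the first claim follows from the triangle inequality.

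The pairs $(w,a_i)$ and $(w,a_{i+1})$ are obtained by applying the same kernel to $a_{-(i+1)}$ and $a_{-i}$, respectively. So $\Pr(a_i\le w)-\Pr(a_{i+1}\le w)\le2\ell/B$, which is \eqref{eq:gap}.
\end{proof}

We can now state the lower bound.

\begin{theorem}\label{thm:lower}
Let $r,L,\lambda$ be positive integers, and let $n\ge\twr^{\circ 2L}(\max\{r,L,\lambda,5\})$. Suppose that $\Alg$ has outputs in $\Votes_r$ and expected risk at most $\lambda/n$ under every distribution realizable by $\HS_{2r}$. Then there is a finitely supported realizable distribution $\Dist$ such that
\[
\CMI_\Dist(\Alg)\ge\ICMI_\Dist(\Alg)\ge L/4 .
\]
\end{theorem}

\begin{proof}
We view a parameter $\theta$ as a word with $L$ digits, and hide a family of nested intervals in the range of each digit. At every level, some witness must place its digit inside the outermost interval, and this digit points to a training example.

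\smallskip\noindent\emph{Parameters.}
Put $\mu=10\lambda$ and $P_1=1$. For $j=1,\dots,L$ in turn, define
\[
C_j=(2P_j)^r,\qquad N_j=20rL\mu C_j,\qquad B_j=80rLN_j^2 .
\]
Let $a^j_1<\dots<a^j_{2N_j}$ in $[M_j]$ be given by Lemma~\ref{lem:spread} with $\ell=2N_j$ and $B=B_j$, and put $P_{j+1}=P_j(M_j+1)$. Take these $L$ sequences to be independent, and write $a=(a^1,\dots,a^L)$.

If an integer $y$ is at least $\max\{P_j,r,L,\lambda,5\}$, then $N_j\le200y^3(2y)^y$, and so
\[
B_j+4N_j\le84y^2N_j^2\le\twr(y)-1 .
\]
It follows that $P_{j+1}\le y\,\twr(\twr(y)-1)\le\twr^{\circ2}(y)$. Hence all of $P_1,\dots,P_L$ are at most $y_L=\twr^{\circ(2L-2)}(\max\{r,L,\lambda,5\})$, and
\begin{equation}\label{eq:size}
2\mu\sum_{j=1}^L C_j\le20y_L^2(2y_L)^{y_L}\le\twr(y_L)\le n .
\end{equation}

List the words in $\prod_{j=1}^L\{0,\dots,M_j\}$ in lexicographic order, and assign them the consecutive intervals
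\[
(-\infty,1),\ [1,2),\ [2,3),\ \dots,\ [P_{L+1}-1,\infty).
\]
Every $\theta\in\Reals$ then has a word. Its $j$th letter is the \emph{$j$th digit} of $\theta$, and its first $j-1$ letters form the \emph{prefix} of $\theta$ at level $j$. There are $P_j$ possible prefixes at level $j$.

\smallskip\noindent\emph{The distribution.}
For a prefix $u$ at level $j$ and an index $s\in[N_j]$, define
\begin{align*}
J^j_s(u,-)&=\{\theta:\theta\text{ has prefix $u$ and $j$th digit less than }a^j_s\},\\
J^j_s(u,+)&=\{\theta:\theta\text{ has prefix $u$ and $j$th digit at least }a^j_{N_j+s}\}.
\end{align*}
Both are intervals whose finite endpoints are integers. A \emph{profile} at level $j$ is a list $A=((u_q,\sigma_q))_{q\in[r]}$ of prefixes at level $j$ and signs. There are $C_j$ such profiles.

For each triple $(j,A,s)$, let $K$ be the open $1/3$-neighborhood of $\bigcup_{q}J^j_s(u_q,\sigma_q)$. This is a union of at most $r$ open intervals with disjoint closures. The polynomial with a simple root at each boundary point of $K$, taken with the appropriate sign, has degree at most $2r$ and is positive exactly on $K$. Let $x(j,A,s)\in\Reals^{2r+1}$ be its coefficient vector, scaled so that its norm is the position of $(j,A,s)$ in a fixed enumeration of all triples. Distinct triples then give distinct points. Note that $x(j,A,s)$ depends on $a$ only through $a^j_s$ and $a^j_{N_j+s}$.

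Let $\Dist_a$ give mass $\mu/(nN_j)$ to each example $(x(j,A,s),0)$, which we say has \emph{level} $j$ and \emph{index} $s$. Give the remaining mass to $(x^+,1)$, where $x^+$ represents the constant polynomial $1$. By \eqref{eq:size}, this remaining mass is at least $1/2\ge\mu/n$.

To see that $\Dist_a$ is realizable, let $\theta^*$ be a half-integer with word $(a^1_{N_1},\dots,a^L_{N_L})$. Since $a^j_s\le a^j_{N_j}<a^j_{N_j+s}$, the point $\theta^*$ lies outside every interval $J^j_s(u,\sigma)$, at distance at least $1/2$. Thus $h_{\theta^*}$ has risk zero.

From now on, draw $a$ at random and then draw the supersample from $\Dist_a$. The masses above do not depend on $a$. We may therefore generate each example by first drawing its \emph{name}, either a triple $(j,A,s)$ or the symbol $+$, independently of $a$.

Let $\XX_0$ be the finite set of points that occur in $\Dist_a$ for some $a$. For each restriction to $\XX_0$ of a member of $\Votes_r$, fix one member with that restriction and one list of its witnesses. This defines $\theta_1,\dots,\theta_r$ as functions of $W|_{\XX_0}$, and $W$ satisfies \eqref{eq:witness} on $\XX_0$. Let $w^j_q$ be the $j$th digit of $\theta_q$.

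\smallskip\noindent\emph{Small risk requires a witness at every level.}
We claim that $R_{\Dist_a}(W)<\mu/n$ implies
\begin{equation}\label{eq:inside}
\text{for every $j\in[L]$ there is $q\in[r]$ with }a^j_1\le w^j_q<a^j_{2N_j}.
\end{equation}
Suppose that \eqref{eq:inside} fails at level $j$. Let $u_q$ be the prefix of $\theta_q$ at this level. Let $\sigma_q=-$ if $w^j_q<a^j_1$, and $\sigma_q=+$ otherwise. For the resulting profile $A$, we have $\theta_q\in J^j_s(u_q,\sigma_q)$ for all $q$ and $s$. Hence every $h_{\theta_q}$ equals $1$ at all the points $x(j,A,s)$, $s\in[N_j]$, as well as at $x^+$. So $W$ takes a single value on these points. If that value is $1$, then $W$ errs on $N_j$ examples of total mass $\mu/n$. If it is $0$, then $W$ errs at $x^+$. This proves the claim. By Markov's inequality, \eqref{eq:inside} holds with probability at least $1-\lambda/\mu=9/10$.

\smallskip\noindent\emph{A witness points to a training example.}
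Fix $j\in[L]$, $q\in[r]$ and $1\le i<2N_j$. Let $T(j,i)\subseteq[N_j]$ consist of the two indices congruent to $i$ and $i+1$ modulo $N_j$. Condition on the names of the training examples and on the sequences $a^{j'}$ with $j'\ne j$. This does not change the law of $a^j$. If no training example has level $j$ and index in $T(j,i)$, then the training sample is a function of $(a^j_l)_{l\notin\{i,i+1\}}$, and $w^j_q$ is a randomized function of these entries. By \eqref{eq:gap}, the event
\[
\begin{gathered}
a^j_i\le w^j_q<a^j_{i+1},\quad\text{and}\\
\text{no training example has level $j$ and index in }T(j,i)
\end{gathered}
\]
has probability at most $4N_j/B_j=1/(20rLN_j)$. A union bound over $j$, $q$ and $i$ shows that, with probability at least $9/10$, none of these events occurs.

Define a set of examples $\Lambda=\Lambda(W,a)$ as follows. Whenever $a^j_i\le w^j_q<a^j_{i+1}$, include all examples of level $j$ with index in $T(j,i)$. With probability at least $4/5$, both \eqref{eq:inside} holds and none of the above events occurs, in which case $\Lambda$ contains a training example of every level. Therefore
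\begin{equation}\label{eq:train}
\sum_{t=1}^n\Pr(Z_{U_t,t}\in\Lambda)\ge\frac{4L}{5}.
\end{equation}
On the other hand, $\Lambda$ uses at most $2r$ indices at each level, so that
\[
\Dist_a(\Lambda)\le\sum_{j=1}^L\frac{2rC_j\mu}{nN_j}=\frac1{10n}.
\]
Given $a$, the example $Z_{1-U_t,t}$ has law $\Dist_a$ and is independent of $W$. Thus
\begin{equation}\label{eq:ghost}
\sum_{t=1}^n\Pr(Z_{1-U_t,t}\in\Lambda)\le\frac1{10}.
\end{equation}

\smallskip\noindent\emph{From training examples to information.}
Fix $a$ and $t$, and let
\[
\Delta_t=\ind[Z_{U_t,t}\in\Lambda]-\ind[Z_{1-U_t,t}\in\Lambda],
\]
a function of $(W,Z_t,U_t)$. If $U_t$ is replaced by an independent uniform bit, then $1+\Delta_t/2$ has mean $1$. Since $I(W;U_t\mid Z_t)=I(W,Z_t;U_t)$, the Donsker--Varadhan inequality gives
\begin{align*}
I(W;U_t\mid Z_t)&\ge\EE\log(1+\Delta_t/2)\\
&\ge\log(3/2)\,\Pr(Z_{U_t,t}\in\Lambda)-\log(2)\,\Pr(Z_{1-U_t,t}\in\Lambda).
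\end{align*}
Summing over $t$, averaging over $a$, and using \eqref{eq:train} and \eqref{eq:ghost}, we obtain
\[
\EE_a\,\ICMI_{\Dist_a}(\Alg)\ge\frac{4L}{5}\log\frac32-\frac{\log2}{10}\ge\frac L4 .
\]
Some $a$ attains at least the average, and \eqref{eq:chain} completes the proof.
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
For every $r\ge1$ and all sufficiently large $n$, every learner for $\HS_{2r}$ with outputs in $\Votes_r$ satisfies
\[
\cost_n(\mathcal A)\ge\tfrac1{13}\log^{**}n .
\]
Consequently, Statement~\ref{st:risk} is false for every odd $k\ge3$, and Statement~\ref{st:vote} is false whenever $1\le r(d)\le(2^d-1)/(2d+2)$ for some $d$.
\end{theorem}

\begin{proof}
Let $L=\lfloor(\log^{**}n-1)/3\rfloor$. For large $n$, we have $L\ge\max\{r,5\}$ and $L/4\ge\frac1{13}\log^{**}n$. Also $n>\twr^{\circ3L}(1)\ge\twr^{\circ2L}(L)$. Suppose that $\cost_n(\mathcal A)<L/4$. By \eqref{eq:fast}, the expected risk is at most $L/n$ under every realizable distribution. Theorem~\ref{thm:lower}, with $\lambda=L$, then gives $\cost_n(\mathcal A)\ge L/4$, a contradiction.

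For odd $k\ge3$, take $r=(k+1)/2$. The class $\HS_{2r}$ satisfies the hypothesis of Statement~\ref{st:risk}, by Theorem~\ref{thm:three}. It violates the conclusion, because $\Maj_k(\HS_{2r})\subseteq\Votes_r$.

Finally, if $r\le(2^d-1)/(2d+2)$, then $2(d+1)(2r)+1<2^{d+1}$. By \eqref{eq:vc}, the class $\HS_{2r}$ has VC dimension at most $d$. All Boolean combinations of $r$ of its members lie in $\Votes_r$, so it violates Statement~\ref{st:vote}.
\end{proof}

\begin{remark}[Majority of three]
The counterexample for three voters is $\HS_4$, a class of halfspaces in $\Reals^5$ with VC dimension at most $5$. The witnesses in the proof are read off from the returned classifier. The lower bound therefore applies even if the learner conceals its voters and releases only their majority as a function.
\end{remark}

\begin{remark}[Sample compression]
A stable compression scheme of size $q$ has CMI $O(q)$ \citep[Thm.~3.4]{HDMR21}. So $\HS_{2r}$ has no stable scheme of bounded size that reconstructs by a weighted majority of fewer than $2r$ members. \citet{HS26} also use a level-by-level construction of small VC dimension, to show that proper compression can require exponential size. Their obstruction is different. A hypothesis in $\HS_m$ consistent with a given sample can always be described by two roots, and hence by two examples and $O(\log m)$ bits. Here the difficulty lies in choosing such a description without revealing other examples.
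\end{remark}

\section{Two More Voters Suffice}

For even $m$, Theorem~\ref{thm:main} rules out majorities of $m-1$ members of $\HS_m$. The next odd number is enough.

\begin{theorem}\label{thm:upper}
Let $m\ge2$ be even and let $k>m$ be odd. There is a deterministic learner with outputs in $\Maj_k(\HS_m)$ that makes no errors on any realizable sample and satisfies $\cost_n(\mathcal A)\le(4k+2)\log2$ for all $n$.
\end{theorem}

\begin{proof}
Fix a realizable sample. The real roots of its nonzero polynomials divide $\Reals$ into \emph{cells}, which are points and open intervals. Fix, independently of the sample, a representative of each possible cell: the point itself, the midpoint of a bounded interval, the point at distance $1$ from the end of a ray, or $0$ for the whole line. The \emph{error intervals} of an example $(x,y)$ are the connected components of $\{\theta:h_\theta(x)\ne y\}$. Each is a union of cells.

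Let $\theta_0$ represent the leftmost cell. For $i=0,\dots,k-1$, proceed as follows. If $h_{\theta_i}$ is consistent with the sample, return it, as a majority of $k$ copies. Otherwise, among the sample's error intervals that contain $\theta_i$, choose one, $J_i$, that extends furthest to the right. Let $\theta_{i+1}$ represent the first cell to the right of $J_i$. This cell exists because, by induction, the procedure never passes a cell of consistent hypotheses. If all $k$ steps are completed, return the majority of $h_{\theta_1},\dots,h_{\theta_k}$. The output does not depend on the order of the sample.

We check that this majority is consistent. Every error interval containing $\theta_i$, $i<k$, lies to the left of $\theta_{i+1}$. Thus each error interval contains at most one of $\theta_0,\dots,\theta_k$. An error interval that is unbounded to the left contains $\theta_0$, and so contains no voter. Now fix an example $(x,y)$, and count the roots of $p_x$ with multiplicity. Each bounded error interval accounts for two roots, and each right ray for one. (A root that is shared by two error intervals, or that forms an error interval by itself, has even multiplicity.) If $c$ voters err on $(x,y)$, it follows that $2c-1\le m$. Since $m$ is even, $c\le m/2<k/2$.

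To bound the CMI, mark one example whose polynomial vanishes at the right end of the leftmost cell, if that end is finite. In each completed step, mark an example that has $J_i$ as an error interval, and one whose polynomial vanishes at the right end of the new cell, if finite. The left end of the new cell is an endpoint of $J_i$. At most $2k+1$ examples are marked. Deleting an unmarked example preserves every visited cell, every $J_i$, and every decision to stop, so it preserves the output.

The rest is the argument of \citet{HDMR21} for stable compression. Given $(Z,U_{-t})$, the two possible training samples arise from one sample of size $n+1$ by deleting either $Z_{0,t}$ or $Z_{1,t}$. At most $2k+1$ of the $n+1$ possible deletions change the output. By exchangeability, the two outputs differ with probability at most $(4k+2)/(n+1)$. Hence $I(W;U_t\mid Z,U_{-t})\le(4k+2)\log(2)/(n+1)$, and the result follows from \eqref{eq:chain}.
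\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:upper} determine exactly how many voters are needed to learn $\HS_m$, for even $m$, with bounded cost. The answer is $m+1$, although three voters attain the optimal risk. CMI therefore does not characterize the risk attainable by majorities of any fixed odd size $k\ge3$.

This bears on both conjectures of \citet{HDMR20}. A proof of the first cannot come from a general method that lowers the CMI of an accurate learner while preserving its set of outputs. It must use the fact that a proper learner also has to learn every hypothesis it may return. A proof of the second cannot come from a Boolean combination of $o(2^d/d)$ hypotheses. The latter bound is within a factor $O(d)$ of the $O(2^d)$ voters to which any vote with a constant margin can be sparsified \citep{MY16}.

The classes $\HS_m$ give a concrete test of the second conjecture, since the cost in Theorem~\ref{thm:upper} is exponential in their VC dimension.

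\begin{problem}
For every $m\ge2$, the class $\HS_m$ has a learner of cost $O(\log m)$.
\end{problem}

If such a learner votes, it must select more than $m$ voters while revealing only $O(\log m)$ nats. If none exists, the second conjecture is false. It also remains open how fast the optimal cost of a majority of three must grow with $n$. We do not know whether the rate $\log^{**}n$ is tight.

\end{document}
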